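\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{propo}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\wt}[1]{\langle #1\rangle}

\title[Second order modified equations under a Lipschitz gradient]{Second order modified equations for stochastic gradient optimization schemes under a Lipschitz gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60H35; 65C30; 65K05; 65K10}
\keywords{stochastic optimization; modified equations; Wasserstein distance; regularization by noise}

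\begin{document}

\begin{abstract}
We study stochastic gradient schemes with Gaussian noise and time-step size $h$, for strongly convex objective functions. Br\'ehier, Dambrine and En-Nebbazi proved that a modified stochastic differential equation approximates them with weak order two, uniformly in time. They need an objective of class $\mathcal C^5$, a strongly convex modified objective, and test functions of class $\mathcal C^3$. We show that for nondegenerate noise a Lipschitz gradient is enough: an explicit corrected equation stays within ${\rm O}(h^2)$ of the scheme in Wasserstein distance, uniformly in time. This order is optimal, and the usual modified equation does not reach it. For possibly degenerate noise, we show that the usual equation has uniform weak order two as soon as the Hessian and the diffusion coefficient are Lipschitz continuous. No convexity of the modified objective is needed, the constants are dimension-free, and the error vanishes for large times when the noise does.
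\end{abstract}

\maketitle

\section{Introduction}

Gradient methods are often studied through differential equations. The iteration $x_{n+1}=x_n-h\nabla F(x_n)$ is the Euler discretization of the gradient flow of $F:\R^d\to\R$. Finer descriptions are given by modified equations, whose coefficients depend on $h$. Since an optimization algorithm is run for a long time, such a description is most useful when its error is bounded uniformly in time. It should also hold on the class of functions for which the algorithm is usually analyzed: strongly convex functions with a Lipschitz gradient.

This article deals with the scheme
\[
X_{n+1}=X_n-h\nabla F(X_n)+h\sigma(t_n,X_n)\gamma_{n+1},\qquad t_n=nh,
\]
driven by independent standard Gaussian vectors $\gamma_n$. Its usual second order modified equation is
\[
d\Y^h(t)=-\nabla F^h(\Y^h(t))\,dt+\sqrt h\,\sigma(t,\Y^h(t))\,dB(t),\qquad F^h=F+\frac h4|\nabla F|^2 .
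\]
On bounded time intervals, weak error estimates are due to Li, Tai and E~\cite{LTE}, and strong ones to Dambrine, Dossal, Puig and Rondepierre~\cite{DDPR}. See~\cite{CLNY} for a recent finite time analysis in Hilbert spaces. Feng, Gao, Li, Liu and Lu~\cite{FGLLL} justified a truncated weak expansion for all times. Li and Wang~\cite{LW} proved uniform weak order two for smooth losses and $\mathcal C^4$ test functions, when the iterates stay in a ball; their noise need not be Gaussian.

The closest result is that of Br\'ehier, Dambrine and En-Nebbazi~\cite[Theorem~2 and Proposition~6.2]{BDE}:
\[
\sup_N\big|\E[\varphi(X_N)]-\E[\varphi(\Y^h(t_N))]\big|={\rm O}(h^2).
\]
It requires $F$ of class $\mathcal C^5$, $\sigma(t,\cdot)$ and $\varphi$ of class $\mathcal C^3$, and strong convexity of $F^h$ uniformly in $h$. In~\cite[Remark~2.2]{BDE} the authors ask for another drift that gives this estimate under weaker conditions on $F$. With only a Lipschitz gradient we know of no earlier second order result, even on a bounded time interval. For the related stochastic gradient Langevin algorithm, first order Wasserstein bounds on this class were recently obtained in~\cite{PW}.

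Our first main result, Theorem~\ref{th1}, is that for nondegenerate noise no further regularity of $F$ is needed. We write down an equation with solution $\Z^h$, whose drift and diffusion involve finitely many values of $\nabla F$ and $\sigma$, such that
\[
\sup_N\ \sup_{\Lip(\varphi)\le1}\big|\E[\varphi(X_N)]-\E[\varphi(\Z^h(t_N))]\big|={\rm O}(h^2)
\]
for every strongly convex $F$ with a Lipschitz gradient. The test functions are only Lipschitz continuous. In this distance $\Y^h$ has order at most $3/2$, even for quadratic $F$.

This estimate cannot be proved by adding worst case local errors. Proposition~\ref{pr:opt} shows that a single step may already cost $h^2$, for any nondegenerate equation with uniformly Lipschitz coefficients. We prove that the local error drops to ${\rm O}(h^3)$, up to summable boundary layers, once it is averaged over the law of the process. The corrected equation is designed to cancel all moments of degree at most three in the local error. Three derivatives can then be moved onto the density of the process and onto the solution of the discrete Kolmogorov equation, which the noise makes just regular enough.

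Our second main result, Theorem~\ref{th2}, allows degenerate noise and concerns $\Y^h$ itself. If $\nabla^2F$, $\sigma$ and $\nabla\varphi$ are Lipschitz continuous, then
\[
\big|\E[\varphi(X_N)]-\E[\varphi(\Y^h(t_N))]\big|={\rm O}\big(\theta(t_N)\,h^2\big),
\]
where $\theta$ is bounded and tends to $0$ if the noise does. The constants do not depend on $d$, and $F^h$ need not be convex. This contains~\cite[Theorem~2]{BDE}. The two theorems answer the question recalled above.

Several ingredients come from earlier work. For smooth drifts and additive noise, the first order correction of the diffusion coefficient is due to Shardlow~\cite{Sh}; see also~\cite{DF,Zy}. Replacing derivatives by differences is standard for stochastic Runge--Kutta methods~\cite{KP}. That noise improves quadrature errors for rough drifts is known from the strong analysis of the Euler scheme, see~\cite{DGL}. Our regularity estimates use the method of frozen coefficients~\cite{FP,DR,Ro}, summed over dyadic scales in the spirit of~\cite{BC}. The mean-square step in the proof of Theorem~\ref{th2} follows the classical small noise analysis~\cite{MT}.

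Two limitations remain. The noise is Gaussian, as in~\cite{BDE}. The constants of Theorem~\ref{th1} depend on the dimension and on a lower bound for the noise, and it would be useful to quantify this dependence.

Section~\ref{s:set} gives the setting and Section~\ref{s:main} the results. Section~\ref{s:aux} collects auxiliary estimates. Theorems~\ref{th1} and~\ref{th2} are proved in Sections~\ref{s:p1} and~\ref{s:p2}. The regularity lemmas are proved in Appendix~\ref{a:reg}, and the lower bounds in Appendix~\ref{a:opt}.

\section{Setting}\label{s:set}

\subsection{Notation}
We write $x\cdot y$ for the inner product, $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices and tensors, and $\wt x=1+|x|$. The Lipschitz constant of $f$ is $\Lip(f)$ and its $i$-th derivative is $D^if$. For random vectors,
\[
\|U\|_q=\E[|U|^q]^{1/q},\qquad \mathcal W_1(U,V)=\sup_{\Lip(\varphi)\le1}|\E[\varphi(U)]-\E[\varphi(V)]|.
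\]
The process $B$ is a standard Wiener process in $\R^d$ for a filtration $(\F_t)_{t\ge0}$.

The time-step size satisfies $h\in(0,H)$, where $H\le1$ is decreased finitely many times in the proofs. The constants $C$ and $H$ depend only on the parameters of the assumptions in force and, in the statements related to Theorem~\ref{th1}, on $d$.

\subsection{The stochastic gradient optimization scheme}
Set $b=-\nabla F$, $\Phi(x)=x+hb(x)$ and $\gamma_{n+1}=h^{-1/2}(B(t_{n+1})-B(t_n))$. The scheme reads
\begin{equation}\label{scheme}
X_{n+1}=\Phi(X_n)+h\sigma(t_n,X_n)\gamma_{n+1},\qquad X_0=x_0\in\R^d.
\end{equation}
The columns of the $d\times d$ matrix $\sigma$ are $\sigma_1,\dots,\sigma_d$, and $a=\sigma\sigma^{\mathsf T}$. We write $y_n=\Phi^n(x_0)$ for the iterates without noise.

\subsection{Assumptions}
The next two assumptions hold throughout.

\begin{ass}[Objective function]\label{A1}
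$F$ is of class $\mathcal C^1$, $\nabla F$ is $L_F$-Lipschitz, and there is $\mu>0$ such that $(\nabla F(x)-\nabla F(y))\cdot(x-y)\ge\mu|x-y|^2$ for all $x,y$.
\end{ass}

After a translation, the minimizer of $F$ is $x^\star=0$. We set
\[
K=\wt{x_0}=1+|x_0-x^\star|
\]
and take $H\le1/L_F$. Then $\Phi(0)=0$ and $\Lip(\Phi)\le1-\mu h$, as one sees by mollifying $F$.

\begin{ass}[Diffusion coefficient]\label{A2}
$\sigma$ is continuous and $\sigma(t,\cdot)$ is $L_\sigma$-Lipschitz for all $t$. Moreover $|\sigma(t,x)|\le\varsigma(t)\wt x$ for a bounded measurable function $\varsigma$.
\end{ass}

Each theorem uses one further assumption.

\begin{ass}[Nondegenerate noise]\label{A3}
There is $\nu>0$ such that $a(t,x)\ge\nu I$ for all $t,x$. The map $\sigma(t,\cdot)$ is of class $\mathcal C^1$, and its derivative is $L_\sigma$-Lipschitz for all $t$.
\end{ass}

\begin{ass}[Lipschitz Hessian]\label{A4}
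$F$ is of class $\mathcal C^2$ and $\nabla^2F$ is $M_F$-Lipschitz for the operator norm. The map $\sigma(\cdot,x)$ is $L_\sigma$-Lipschitz for all $x$.
\end{ass}

\subsection{The usual modified equation}
With $F^h=F+\frac h4|\nabla F|^2$, let
\begin{equation}\label{eqY}
d\Y^h(t)=-\nabla F^h(\Y^h(t))\,dt+\sqrt h\,\sigma(t,\Y^h(t))\,dB(t),\qquad \Y^h(0)=x_0 .
\end{equation}
Under Assumption~\ref{A4}, the drift $-\nabla F^h=b-\frac h2Db\,b$ is locally Lipschitz with linear growth, so \eqref{eqY} is well posed.

\subsection{The corrected modified equation}
For $t\in[t_n,t_{n+1})$ and $x\in\R^d$, put $\hat x=x-\frac h3b(x)$ and $\hat x_j^\pm=\hat x\pm h\sigma_j(t_n,x)$. Define
\begin{equation}\label{coef}
\begin{aligned}
b^h(t,x)&=\frac43b\Big(x-\frac h2b(x)\Big)-\frac16b(x)-\frac16b\big(x-hb(x)\big)
-\frac14\sum_{j=1}^d\big[b(\hat x_j^+)+b(\hat x_j^-)-2b(\hat x)\big],\\
\sigma_j^h(t,x)&=\sigma_j\Big(t_n,x-\frac h2b(x)\Big)-\frac14\big[b(\hat x_j^+)-b(\hat x_j^-)\big].
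\end{aligned}
\end{equation}
The corrected equation is
\begin{equation}\label{eqZ}
d\Z^h(t)=b^h(t,\Z^h(t))\,dt+\sqrt h\,\sigma^h(t,\Z^h(t))\,dB(t),\qquad \Z^h(0)=x_0 .
\end{equation}
It is autonomous when $\sigma$ does not depend on time. Its coefficients are globally Lipschitz in $x$, uniformly in $t$ and $h$, so it is well posed. They satisfy
\begin{equation}\label{close}
|b^h(t,x)-b(x)|+|\sigma^h(t,x)-\sigma(t_n,x)|\le Ch\wt x,\qquad t\in[t_n,t_{n+1}).
\end{equation}

\begin{rem}
For smooth $F$ and constant $\sigma$, one has $b^h=-\nabla F^h+{\rm O}(h^2)$ and $\sigma^h=(I+\frac h2\nabla^2F)\sigma+{\rm O}(h^2)$ locally uniformly. The second expression is the correction found in~\cite{Sh}. The nodes and weights in \eqref{coef} are chosen for Lemma~\ref{l:cancel}.
\end{rem}

\section{Main results}\label{s:main}

\subsection{Error estimates}

\begin{theo}\label{th1}
Let Assumptions~\ref{A1}, \ref{A2} and~\ref{A3} hold. There are $H,C>0$, depending only on $d,\mu,L_F,L_\sigma,\|\varsigma\|_\infty,\nu$, such that the following holds for all $x_0$, $N$ and $h\in(0,H)$.
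\begin{itemize}
\item Wasserstein error estimate:
\begin{equation}\label{t1W}
\mathcal W_1\big(X_N,\Z^h(t_N)\big)\le CK^8h^2 .
\end{equation}
\item Weak error estimate: if $\varphi$ is locally Lipschitz and $|\nabla\varphi(x)|\le\Lambda\wt x$ almost everywhere, then
\begin{equation}\label{t1w}
\big|\E[\varphi(X_N)]-\E[\varphi(\Z^h(t_N))]\big|\le C\Lambda K^9h^2 .
\end{equation}
This applies to the residual $\varphi=F-F(x^\star)$.
\end{itemize}
\end{theo}

To state the second result, define
\[
\theta(t)=e^{-\mu t/4}+\sup_{0\le s\le t}e^{-\mu(t-s)/4}\varsigma(s),\qquad
\rho(t)=\int_0^te^{2\mu s}\varsigma(s)^2ds,\qquad
\mathcal E_N=e^{-\mu t_N}\big(1+h\rho(t_N)\big)^{1/2}.
\]
Both $\theta$ and $\mathcal E_N$ are bounded, and $\theta(t)\to0$ if $\varsigma(t)\to0$. Moreover
\begin{equation}\label{theta}
\theta(s)\le e^{\mu(t-s)/4}\theta(t),\qquad s\le t .
\end{equation}

\begin{theo}\label{th2}
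Let Assumptions~\ref{A1}, \ref{A2} and~\ref{A4} hold. There are $H,C>0$, depending only on $\mu,L_F,M_F,L_\sigma,\|\varsigma\|_\infty$ and not on $d$, such that the following holds for all $x_0$, $N$ and $h\in(0,H)$. Here $\varphi$ is any function with a Lipschitz gradient, and $c_\varphi=|\nabla\varphi(x^\star)|+\Lip(\nabla\varphi)$.
\begin{itemize}
\item Strong and weak error estimates:
\begin{align}
\|X_N-\Y^h(t_N)\|_2&\le CK^2h^{3/2},\label{t2s}\\
\big|\E[\varphi(X_N)]-\E[\varphi(\Y^h(t_N))]\big|&\le Cc_\varphi K^4\,\theta(t_N)h^2.\label{t2w}
\end{align}
\item Convergence to the minimizer:
\begin{equation}\label{t2m}
\begin{aligned}
\big|\E[\varphi(X_N)]-\varphi(x^\star)\big|&\le Cc_\varphi K^4\big(\mathcal E_N+\theta(t_N)h^2\big),\\
\frac\mu2\|X_N-x^\star\|_2^2\le\E[F(X_N)]-F(x^\star)&\le CK^4\big(\mathcal E_N^2+\theta(t_N)h^2\big).
\end{aligned}
\end{equation}
\end{itemize}
\end{theo}

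The hypotheses of~\cite[Theorem~2]{BDE} imply those of Theorem~\ref{th2}, and its three estimates are \eqref{t2m} with $K^5$ in place of $K^4$ and $1$ in place of $\theta$. In fact, apart from the Lipschitz continuity of $\sigma$ in time, Theorem~\ref{th2} needs only the hypotheses under which~\cite[Theorem~1]{BDE} gives order one. Bounds on $\|X_N-x^\star\|_2$ can also be read directly from \eqref{scheme}, so the main point of Theorem~\ref{th2} is \eqref{t2w}.

\subsection{Optimality}

\begin{propo}\label{pr:opt}
Let $d=1$ and $F_0(x)=x^2/2+x|x|/4$, which satisfies Assumption~\ref{A1}. Below, $c>0$ is independent of $h$, and $h$ is small enough.
\begin{enumerate}
\item[(a)] Let $F=F_0$, $\sigma=1$ and $\Lambda\ge1$. Let $\bar\Z^h$ solve \eqref{eqZ} with arbitrary measurable coefficients $\bar b^h,\bar\sigma^h$ that are $\Lambda$-Lipschitz in $x$ and satisfy $|\bar b^h(t,0)|\le\Lambda$ and $\Lambda^{-1}\le|\bar\sigma^h(t,0)|\le\Lambda$. Then
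\[
\sup_{|x_0|\le h}\big|\E[X_1]-\E[\bar\Z^h(h)]\big|\ge ch^2 .
\]
\item[(b)] If $F=F_0$, $\sigma=1$ and $x_0=0$, then $h^{-2}\sup_N|\E[X_N]-\E[\Y^h(t_N)]|\to\infty$ as $h\to0$.
\item[(c)] If $F(x)=x^2/2$, $\sigma=1$ and $x_0=0$, then $\sup_N\mathcal W_1(X_N,\Y^h(t_N))\ge ch^{3/2}$.
\item[(d)] Let $\sigma=0$ and $x_0=1$. For each $h$ there is an $F$ satisfying Assumption~\ref{A1} with $\mu=\frac12$ and $L_F=\frac32$ such that $\sup_N|X_N-\Z^h(t_N)|\ge ch$.
\end{enumerate}
\end{propo}

By (a), no other equation of this kind improves the order in Theorem~\ref{th1}. By (b) and (c), Theorem~\ref{th1} fails for the usual equation, even if either the test function or the objective is smooth. Part (c) also shows that the order in \eqref{t2s} is sharp. By (d), the nondegeneracy in Theorem~\ref{th1} cannot be removed.

\section{Auxiliary results}\label{s:aux}

\subsection{Moment bounds}

\begin{lemma}\label{l:mom}
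For $2\le q\le12$ and $t\ge0$, one has $\|\Z^h(t)\|_q\le CK$. Under Assumption~\ref{A4}, one has $\|\Y^h(t)\|_q\le CK\theta(t)$, with $C$ and $H$ independent of $d$.
\end{lemma}

\begin{proof}
Let $(V,\vartheta)$ be $(\Z^h,1)$ or $(\Y^h,\theta)$. The drift of $V$ differs from $b$ by at most $Ch(\vartheta(t)+|x|)$. Its diffusion matrix has norm at most $C\sqrt h(\vartheta(t)+|x|)$. Since $x\cdot b(x)\le-\mu|x|^2$, It\^o's formula and Young's inequality give
\[
\frac d{dt}\E[|V|^q]\le-(q\mu-Ch)\E[|V|^q]+Ch\vartheta^q\le-\frac{q\mu}2\E[|V|^q]+C\vartheta^q .
\]
Conclude with Gr\"onwall's lemma, \eqref{theta} and $\vartheta(t)\ge e^{-\mu t/4}$.
\end{proof}

\subsection{Stability of the scheme}
We treat both modified equations as perturbations of \eqref{scheme}. Thus only the scheme has to be contractive.

\begin{lemma}\label{l:stab}
Let $(U_n),(V_n)$ be adapted and square integrable. Set $W_n=U_n-V_n$ and $S_n=W_{n+1}-(\Phi(U_n)-\Phi(V_n))$. If
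\[
\|S_n\|_2\le L_\sigma h\|W_n\|_2+\sqrt h\,c_n,\qquad\|\E[S_n|\F_{t_n}]\|_2\le hc_n,
\]
then $\|W_{n+1}\|_2^2\le(1-\mu h)\|W_n\|_2^2+Chc_n^2$.
\end{lemma}

\begin{proof}
Expand the square and condition on $\F_{t_n}$ in the cross term. This gives
\[
\|W_{n+1}\|_2^2\le\big((1-\mu h)^2+2L_\sigma^2h^2\big)\|W_n\|_2^2+2hc_n\|W_n\|_2+2hc_n^2 .
\]
Now use $2c_n\|W_n\|_2\le\frac\mu2\|W_n\|_2^2+\frac2\mu c_n^2$ and take $H$ small.
\end{proof}

\subsection{Frozen coefficients}
Define
\[
G_{k,m}(y)=h\sum_{i=0}^{m-1}\sigma(t_{k+i},\Phi^i(y))\gamma_{k+i+1}.
\]

\begin{lemma}\label{l:freeze}
There is $\tau\in(0,1]$ with the following property. Let $m\ge1$ and $mh\le\tau$. Let $y\in L^4$ be $\F_{t_k}$-measurable, and let $(V_j)$ be an adapted sequence in $L^4$ such that
\begin{equation}\label{pert}
V_{j+1}=\Phi(V_j)+h\sigma(t_j,V_j)\gamma_{j+1}+E_j
\end{equation}
for $k\le j<k+m$. Set $A=\|V_k-y\|_4+h\sqrt m\,\|\wt y\|_4+h^{-1}\max_j\|E_j\|_4$. Then
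\[
\|V_{k+m}-\Phi^m(y)\|_4\le CA,\qquad
\|V_{k+m}-\Phi^m(y)-(V_k-y)-G_{k,m}(y)\|_4\le Cmh\,A .
\]
\end{lemma}

\begin{proof}
Let $W_i=V_{k+i}-\Phi^i(y)$ and $W^*=\max_{i\le m}\|W_i\|_4$. The vector $W_i-W_0-G_{k,i}(y)$ equals
\[
\sum_{l<i}\Big(h\big[b(V_{k+l})-b(\Phi^l(y))\big]+h\big[\sigma(t_{k+l},V_{k+l})-\sigma(t_{k+l},\Phi^l(y))\big]\gamma_{k+l+1}+E_{k+l}\Big).
\]
By Burkholder's inequality, its $L^4$ norm is at most $C(mh+h\sqrt m)W^*+mhA\le C_0mh(W^*+A)$. Similarly $\|G_{k,i}(y)\|_4\le CA$. If $C_0\tau\le1/2$, then $W^*\le CA$, and both bounds follow.
\end{proof}

From now on $H\le\tau$.

\section{Proof of Theorem~\ref{th1}}\label{s:p1}

In this section Assumption~\ref{A3} holds, and $Z_n=\Z^h(t_n)$. Fix $N\ge1$ and a function $\varphi$ with $\Lip(\varphi)\le1$. Introduce the solution of the discrete Kolmogorov equation
\[
u_N=\varphi,\qquad u_n(x)=\E\big[u_{n+1}(\Phi(x)+h\sigma(t_n,x)\gamma_{n+1})\big].
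\]
Lemma~\ref{l:stab}, applied with $c_n=0$ to two solutions of the scheme, gives
\[
\Lip(u_n)\le\ell_n:=e^{-\mu(t_N-t_n)/2}.
\]
Since $u_0(x_0)=\E[\varphi(X_N)]$, the error is a telescoping sum:
\begin{equation}\label{tele}
\E[\varphi(Z_N)]-\E[\varphi(X_N)]=\sum_{n=0}^{N-1}\delta_n,\qquad\delta_n=\E[u_{n+1}(Z_{n+1})-u_n(Z_n)].
\end{equation}
We first expand one step of \eqref{eqZ}. We then state the regularity of $u_n$ and of the law of $Z_n$, bound $\delta_n$, and sum.

\subsection{Expansion of one step}\label{s:step}
Fix $n$. For $s\in[0,1]$, let $\beta_s=h^{-1/2}(B(t_n+sh)-B(t_n))$. Let $Z^x_s$ be the value at time $t_n+sh$ of the solution of \eqref{eqZ} started from $x$ at time $t_n$, so that
\begin{equation}\label{int}
Z^x_s=x+h\int_0^sb^h(t_n,Z^x_r)\,dr+h\int_0^s\sigma^h(t_n,Z^x_r)\,d\beta_r .
\end{equation}
We abbreviate $v=b(x)$, $\sigma=\sigma(t_n,x)$ and $\xi_s=\xi_s(x)=sv+\sigma\beta_s$. One step of the scheme from $x$ leads to $x+h\xi_1$. For functions $f$ on $\R^d$, define
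\begin{align*}
\mathsf Af(\eta)&=\tfrac43f(\eta-\tfrac v2)-\tfrac16f(\eta)-\tfrac16f(\eta-v)
-\tfrac14\sum_j\big[f(\eta-\tfrac v3+\sigma_j)+f(\eta-\tfrac v3-\sigma_j)-2f(\eta-\tfrac v3)\big],\\
\mathsf B_jf(\eta)&=-\tfrac14\big[f(\eta-\tfrac v3+\sigma_j)-f(\eta-\tfrac v3-\sigma_j)\big].
\end{align*}
With $\Delta_x(\eta)=b(x+h\eta)-b(x)$, let $Q=Q^b+Q^\sigma$, where
\[
Q^b(x)=h\int_0^1\mathsf A\Delta_x(\xi_s)\,ds+h\sum_j\int_0^1\mathsf B_j\Delta_x(\xi_s)\,d\beta^j_s,\qquad
Q^\sigma(x)=h^2\sum_j\int_0^1D\sigma_j\,(\xi_s-\tfrac v2)\,d\beta^j_s .
\]

\begin{lemma}\label{l:step}
For all $x,x'$ and $s\in[0,1]$,
\begin{gather}
\|Z^x_s-x-h\xi_s\|_4\le Ch^2\wt x,\qquad\|Z^x_1-x-h\xi_1-Q(x)\|_4\le Ch^3\wt x^2,\label{exp}\\
\|Q^b(x)\|_4+\|Q^\sigma(x)\|_4\le Ch^2\wt x,\qquad\|Q(x)-Q(x')\|_4\le Ch\wt x|x-x'|.\label{Qlip}
\end{gather}
\end{lemma}

\begin{proof}
Linear growth of the coefficients in \eqref{int} gives $\|Z^x_s-x\|_4\le Ch\wt x$. By \eqref{close}, the integrands in \eqref{int} then differ from $v$ and $\sigma$ by at most $Ch\wt x$ in $L^4$. This proves the first bound.

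Evaluate \eqref{coef} at $Z^x_s$. Each node has the form $Z^x_s-\lambda hb(Z^x_s)+\epsilon h\sigma_j(t_n,Z^x_s)$, with $\lambda\in[0,1]$ and $\epsilon\in\{0,\pm1\}$. It is within $Ch^2\wt x$ of $x+h(\xi_s-\lambda v+\epsilon\sigma_j)$ in $L^4$. The maps $b$, $\sigma$ and $D\sigma$ are Lipschitz, $\mathsf A1=1$ and $\mathsf B_j1=0$. Hence, up to errors $Ch^2\wt x^2$ in $L^4$, the integrands $b^h(t_n,Z^x_s)$ and $\sigma^h_j(t_n,Z^x_s)$ equal
\[
v+\mathsf A\Delta_x(\xi_s)\qquad\text{and}\qquad\sigma_j+hD\sigma_j\,(\xi_s-\tfrac v2)+\mathsf B_j\Delta_x(\xi_s).
\]
Inserting this in \eqref{int} proves the second bound. Finally, \eqref{Qlip} follows from the definition of $Q$, the same Lipschitz properties, and the Burkholder--Davis--Gundy inequality.
\end{proof}

Set $\hat Z_{n+1}=\Phi(Z_n)+h\sigma(t_n,Z_n)\gamma_{n+1}$. By \eqref{exp}, the Markov property and Lemma~\ref{l:mom}, the sequence $(Z_n)$ satisfies \eqref{pert} with
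\begin{equation}\label{defect}
E_n=Z_{n+1}-\hat Z_{n+1},\qquad\|E_n\|_4\le CKh^2 .
\end{equation}

\subsection{Regularity properties}
For $j\ge1$, let
\[
\alpha_j=j^{-1/2}+h^{1/2},\qquad\kappa_j=j^{-3/2}+h,
\]
so that $h\le\kappa_j\le\alpha_j\le2$. The next two lemmas are proved in Appendix~\ref{a:reg}.

\begin{lemma}\label{l:u}
For $0\le n<N$ there is a smooth map $w_n:\R^d\to\R^d$ such that, for all $x,z$,
\begin{gather}
h^i|D^iw_n(x)|\le C\ell_n\qquad(0\le i\le3),\label{w0}\\
h|Dw_n(x)|+h^2|D^2w_n(x)|\le C\ell_n\alpha_{N-n}\wt x^2,\qquad h^3|D^3w_n(x)|\le C\ell_n\kappa_{N-n}\wt x^2,\label{w1}\\
|u_n(x+z)-u_n(x)-w_n(x)\cdot z|\le C\ell_n\big(\kappa_{N-n}(\wt x+|z|)^2|z|+h^{-1}|z|^2\big).\label{w2}
\end{gather}
\end{lemma}

\begin{lemma}\label{l:p}
For $n\ge1$, the vector $\hat Z_n$ has a smooth density $p_n$, and
\[
h^i\int\wt x^6|D^ip_n(x)|\,dx\le CK^8\times
\begin{cases}1,&i=0,\\ \alpha_n,&i=1,2,\\ \kappa_n,&i=3.\end{cases}
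\]
\end{lemma}

\subsection{Proof of weak error estimates}
Fix $1\le n\le N-2$ and keep the notation of Section~\ref{s:step}. Write
\[
p=p_n,\qquad w=w_{n+1},\qquad\varepsilon_n=\kappa_n+\kappa_{N-n-1}+\alpha_n\alpha_{N-n-1}\ge h .
\]

\begin{propo}\label{pr:loc}
One has $|\delta_n|\le CK^8\ell_n\varepsilon_nh^2$.
\end{propo}

The proof rests on two lemmas. Let $\pi^j_s=(\beta^j_1-\beta^j_s)/(1-s)$, and note that $\|\pi^j_s\|_2=(1-s)^{-1/2}$ is integrable in $s$. For a function $f(\eta,\xi)$ on $\R^d\times\R^d$, let $\mathsf A$ and $\mathsf B_j$ act on the variable $\eta$, and define
\[
\M_xf=\int_0^1\E\Big[\mathsf Af(\xi_s,\xi_1)+\sum_j\pi^j_s\,\mathsf B_jf(\xi_s,\xi_1)\Big]ds .
\]

\begin{lemma}[Cancellation]\label{l:cancel}
If $f$ is a polynomial of degree at most three, then $\M_xf=\E[f(0,\xi_1)]$.
\end{lemma}

\begin{proof}
Take $f=e^{k\cdot\eta+k'\cdot\xi}$, and set $z=k\cdot v$ and $\omega=\frac12k\cdot ak+k\cdot ak'$. Independence of the increments of $\beta$ gives
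\[
\E[f(\xi_s,\xi_1)]=e^{s(z+\omega)}\E[f(0,\xi_1)],\qquad\E[\pi^j_sf(\xi_s,\xi_1)]=(k'\cdot\sigma_j)\,\E[f(\xi_s,\xi_1)].
\]
The operators $\mathsf A$ and $\mathsf B_j$ multiply $f$ by constants. Therefore
\[
\M_xf=\mathfrak m\int_0^1e^{s(z+\omega)}ds\ \E[f(0,\xi_1)],
\]
where
\[
\mathfrak m=\tfrac43e^{-z/2}-\tfrac16-\tfrac16e^{-z}-\tfrac12e^{-z/3}\sum_j\big[\cosh(k\cdot\sigma_j)-1+(k'\cdot\sigma_j)\sinh(k\cdot\sigma_j)\big].
\]
Modulo terms of degree at least four in $(k,k')$,
\[
\mathfrak m=1-\frac z2+\frac{z^2}{12}-\frac\omega2\Big(1-\frac z3\Big)=1-\frac{z+\omega}2+\frac{(z+\omega)^2}{12}=\frac{z+\omega}{e^{z+\omega}-1}.
\]
The last expression is the inverse of $\int_0^1e^{s(z+\omega)}ds$. Hence all derivatives of order at most three of $\M_xf-\E[f(0,\xi_1)]$ vanish at $k=k'=0$. This is the claim for monomials.
\end{proof}

By Rademacher's theorem, $Db(y)$ exists for almost every $y$, and it is bounded. Let $J_y(z,z')$ be the Taylor polynomial of degree two at the origin of $(z,z')\mapsto p(y+hz)w(y+hz')$. Set
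\[
P_y(\eta,\xi)=\int_0^1\big(Db(y)\eta\big)\cdot J_y(-\lambda\eta,\xi-\lambda\eta)\,d\lambda .
\]
This polynomial has degree at most three and vanishes for $\eta=0$. Lemma~\ref{l:cancel} thus gives
\begin{equation}\label{zero}
\M_yP_y=0\qquad\text{for almost every }y.
\end{equation}

\begin{lemma}[Averaging]\label{l:av}
Let $R\ge1$, and let $\eta,\xi:\R^d\to\R^d$ be $R$-Lipschitz with $|\eta(0)|,|\xi(0)|\le R$. Then
\[
\Big|\int p(x)\,\Delta_x(\eta(x))\cdot w(x+h\xi(x))\,dx-h\int P_y(\eta(y),\xi(y))\,dy\Big|\le CK^8R^5\ell_n\varepsilon_nh .
\]
\end{lemma}

\begin{proof}
By \eqref{w0} and Lemma~\ref{l:p}, each of the two terms is at most $CK^8R^3\ell_nh$. This suffices if $hR^2\ge1$. We may therefore assume $hR\le\sqrt h\le1/8$.

We use the following consequence of the change of variables formula for bi-Lipschitz maps. If $\zeta$ is $\frac12$-Lipschitz and $|\zeta(0)|\le\frac12$, then
\begin{equation}\label{shift}
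\int\wt y^6|f(y+\zeta(y))|\,dy\le C\int\wt y^6|f(y)|\,dy .
\end{equation}

\emph{Step 1: change of variables.}
For $\lambda\in[0,1]$, the map $x\mapsto y=x+\lambda h\eta(x)$ is a bi-Lipschitz bijection with Jacobian determinant $1+{\rm O}(hR)$. Preimages of null sets are null. By Fubini's theorem, for almost every $x$,
\[
\Delta_x(\eta(x))=h\int_0^1Db(x+\lambda h\eta(x))\,\eta(x)\,d\lambda .
\]
Fix $\lambda$ and let $x=x(y)$ be the inverse map, which is $2$-Lipschitz. Up to an error $CK^8R^2\ell_nh$ due to the Jacobian,
\begin{multline}\label{cv}
\int p(x)\big(Db(x+\lambda h\eta(x))\eta(x)\big)\cdot w(x+h\xi(x))\,dx\\
=\int p\big(y-\lambda h\eta(x)\big)\big(Db(y)\eta(x)\big)\cdot w\big(y+h\xi(x)-\lambda h\eta(x)\big)\,dy .
\end{multline}

\emph{Step 2: evaluation of $\eta$ and $\xi$ at $y$.}
Since $|x-y|\le ChR\wt y$, we have $|\eta(x)-\eta(y)|+|\xi(x)-\xi(y)|\le ChR^2\wt y$. Replace $\eta(x),\xi(x)$ by $\eta(y),\xi(y)$ on the right-hand side of \eqref{cv}. The arguments of $p$ and $w$ move by at most $Ch^2R^2\wt y$. The points of the segments along which they move have the form $y+\zeta(y)$, with $\zeta$ as in \eqref{shift}. We know that $|w|+h|Dw|\le C\ell_n$ and $\int\wt y^6(p+h|Dp|)\le CK^8$. So the replacement costs at most $CK^8R^3\ell_nh$.

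\emph{Step 3: Taylor expansion.}
Let $z=-\lambda\eta(y)$ and $z'=\xi(y)-\lambda\eta(y)$. Replacing $p(y+hz)w(y+hz')$ by $J_y(z,z')$ changes the integral by at most
\[
CR^4\sum_{i+j=3}\int_0^1\!\!\int\wt y^4\,h^i|D^ip(y+shz)|\;h^j|D^jw(y+shz')|\,dy\,ds .
\]
Apply \eqref{w0}, \eqref{w1}, \eqref{shift} and Lemma~\ref{l:p}, noting that $\wt{y+shz'}\le2\wt y$. Up to the factor $CK^8\ell_n$, the term $i=3$ is bounded by $\kappa_n$, the terms $i=1,2$ by $\alpha_n\alpha_{N-n-1}$, and the term $i=0$ by $\kappa_{N-n-1}$. Integrating over $\lambda$ and multiplying by $h$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:loc}]
Define $\Gamma=\Gamma^b+\Gamma^\sigma$ by
\[
\Gamma^b(x)=\E[Q^b(x)\cdot w(x+h\xi_1)],\qquad\Gamma^\sigma(x)=\E[Q^\sigma(x)\cdot w(x+h\xi_1)].
\]
Recall that $u_n(x)=\E[u_{n+1}(x+h\xi_1)]$. Apply \eqref{w2} for $u_{n+1}$ at the point $x+h\xi_1$, with $z=Z^x_1-x-h\xi_1$. By \eqref{exp},
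\[
\big|\E[u_{n+1}(Z^x_1)]-u_n(x)-\Gamma(x)\big|\le C\ell_n\kappa_{N-n-1}h^2\wt x^3 .
\]
By \eqref{Qlip} and \eqref{w0}, we have $|\Gamma(x)-\Gamma(x')|\le C\ell_nh\wt x|x-x'|$. With \eqref{defect}, this gives $|\E[\Gamma(Z_n)-\Gamma(\hat Z_n)]|\le CK^2\ell_nh^3$. The Markov property and Lemma~\ref{l:mom} now yield
\[
\Big|\delta_n-\int p\,\Gamma^b-\int p\,\Gamma^\sigma\Big|\le CK^3\ell_n\varepsilon_nh^2 .
\]

\emph{Upper bound for $\int p\,\Gamma^b$.}
Let $(g_s)$ be adapted and square integrable, and let $G$ be smooth with bounded gradient. Then
\[
\E\Big[G(\beta_1)\int_0^1g_s\,d\beta^j_s\Big]=\int_0^1\E[g_s\,\partial_jG(\beta_1)]\,ds=\int_0^1\E[g_s\,\pi^j_s\,G(\beta_1)]\,ds .
\]
The first identity follows from the martingale representation of $G(\beta_1)$ and It\^o's isometry. The second is Gaussian integration by parts in $\beta_1-\beta_s$. Consequently
\[
\Gamma^b(x)=h\M_xf_x,\qquad f_x(\eta,\xi)=\Delta_x(\eta)\cdot w(x+h\xi).
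\]
The quantity $\M_xf$ is a finite linear combination, with constant coefficients, of terms $\int_0^1\E[\pi f(\eta(x),\xi_1(x))]\,ds$. Here $\pi$ is $1$ or $\pi^j_s$, and
\[
\eta(x)=(s-\lambda)b(x)+\sigma(t_n,x)(\beta_s+e)
\]
for some fixed $\lambda\in[0,1]$ and $|e|\le1$. For fixed $s$ and $\beta$, the maps $\eta$ and $\xi_1$ satisfy the hypotheses of Lemma~\ref{l:av} with $R=C(1+|\beta_s|+|\beta_1|)$. Moreover $\int_0^1\E[|\pi|R^5]\,ds\le C$. Fubini's theorem and Lemma~\ref{l:av} give
\[
\Big|\int p\,\Gamma^b-h^2\int\M_yP_y\,dy\Big|\le CK^8\ell_n\varepsilon_nh^2 .
\]
The second integral vanishes by \eqref{zero}.

\emph{Upper bound for $\int p\,\Gamma^\sigma$.}
Write $\xi_s-\frac v2=(s-\frac12)v+\sigma\beta_s$. The centered Gaussian vector $\int_0^1(s-\frac12)\,d\beta_s$ is independent of $\beta_1$, so it does not contribute. With $I_{kj}=\int_0^1\beta^k_s\,d\beta^j_s$, there remains
\[
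\Gamma^\sigma(x)=h^2\sum_{j,k}(D\sigma_j\,\sigma_k)\cdot\E[I_{kj}\,w(x+h\xi_1)].
\]
The variable $I_{kj}$ is orthogonal to affine functions of $\beta_1$, and $\E[I_{kj}\,\beta_1\cdot S\beta_1]=S_{kj}$ for every symmetric matrix $S$. Expanding $w$ at $x$ to second order and using \eqref{w1}, we obtain
\[
\Big|\Gamma^\sigma(x)-\frac{h^4}2\sum_{j,k}(D\sigma_j\,\sigma_k)\cdot D^2w(x)(\sigma_j,\sigma_k)\Big|\le C\ell_n\kappa_{N-n-1}h^2\wt x^6 .
\]
The coefficients of $D^2w$ in this sum are locally Lipschitz in $x$. They and their gradients are bounded by $C\wt x^3$. One integration by parts therefore bounds the integral of this term against $p$ by
\[
Ch^4\int\wt x^3(p+|Dp|)\,|Dw|\,dx\le CK^8\ell_n\alpha_n\alpha_{N-n-1}h^2 .
\]
Hence $|\int p\,\Gamma^\sigma|\le CK^8\ell_n\varepsilon_nh^2$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

\begin{proof}
Since $\delta_n=\E[u_{n+1}(Z_{n+1})-u_{n+1}(\hat Z_{n+1})]$, the bound \eqref{defect} gives $|\delta_0|+|\delta_{N-1}|\le CKh^2$. By \eqref{tele} and Proposition~\ref{pr:loc}, the estimate \eqref{t1W} follows once $\sum_{n=1}^{N-2}\ell_n\varepsilon_n\le C$ is proved. We have $\ell_n\le1$ and
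\[
h\sum_n\ell_n\le C,\qquad\sum_{j\ge1}j^{-3/2}\le C,\qquad\sum_{n=1}^{N-2}\big(n(N-n-1)\big)^{-1/2}\le C .
\]
The remaining sums are $\sqrt h\sum_n\ell_nj^{-1/2}$, with $j=n$ or $j=N-n-1$. The indices with $j\le1/h$ contribute at most $2$, and the others at most $h\sum_n\ell_n$. This proves \eqref{t1W}.

We turn to \eqref{t1w}. Let $V_n$ be $X_n$ or $Z_n$, and let $W_n=V_n-y_n$. Then $W_{n+1}=U+S$, where $U=\Phi(V_n)-\Phi(y_n)$. By \eqref{defect},
\[
\|S\|_4\le Ch(\|W_n\|_4+K),\qquad\|\E[S|\F_{t_n}]\|_4\le CKh^2 .
\]
Use $|U+S|^4\le|U|^4+4|U|^2U\cdot S+C(|U|^2|S|^2+|S|^4)$, together with the H\"older and Young inequalities. This gives $\|W_{n+1}\|_4^4\le(1-\mu h)\|W_n\|_4^4+CK^4h^3$, hence $\|W_N\|_4^4\le CK^4h^2$.

Let $\Pi$ be the projection onto the closed unit ball centered at $y_N$. Since $|y_N|\le|x_0|$, we have $\Lip(\varphi\circ\Pi)\le2\Lambda K$ and
\[
|\varphi(V_N)-\varphi(\Pi V_N)|\le\Lambda(K+|W_N|)|W_N|\mathbf 1_{|W_N|>1}\le2\Lambda K|W_N|^4 .
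\]
Applying \eqref{t1W} to $\varphi\circ\Pi$ proves \eqref{t1w}.
\end{proof}

\section{Proof of Theorem~\ref{th2}}\label{s:p2}

In this section Assumption~\ref{A4} holds, no constant depends on $d$, and $Y_n=\Y^h(t_n)$. No Kolmogorov equation is used. We show that $X_n$ and $Y_n$ are within $h^{3/2}$ of each other and within $h^{1/2}$ of the deterministic point $y_n$. Linearizing at $y_n$ then multiplies these two orders.

\subsection{Proof of strong error estimates}

\begin{propo}\label{pr:strong}
For all $n$,
\[
\|Y_n-X_n\|_2\le CK^2h^{3/2},\qquad\|X_n-y_n\|_2+\|Y_n-y_n\|_2\le CK\theta(t_n)h^{1/2}.
\]
\end{propo}

\begin{proof}
Let $g=Db\,b$ and $\vartheta=\theta(t_{n+1})$. For $t\in[t_n,t_{n+1}]$, write
\[
I_t:=\Y^h(t)-Y_n=(t-t_n)b(Y_n)+R_t+M_t,
\]
where
\[
R_t=\int_{t_n}^t\Big[b(\Y^h(s))-b(Y_n)-\frac h2g(\Y^h(s))\Big]ds,\qquad M_t=\sqrt h\int_{t_n}^t\sigma(s,\Y^h(s))\,dB(s).
\]
Lemma~\ref{l:mom}, \eqref{theta} and the Burkholder--Davis--Gundy inequality, whose constants do not depend on $d$, give successively
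\begin{equation}\label{inc}
\|M_t\|_4+\|I_t\|_4\le CK\vartheta h,\quad\|R_t\|_2\le CK\vartheta h^2,\quad\|M_{t_{n+1}}-h\sigma(t_n,Y_n)\gamma_{n+1}\|_2\le CKh^2 .
\end{equation}
Since $\int_{t_n}^{t_{n+1}}(t-t_n)\,dt=h^2/2$, we also have
\[
R_{t_{n+1}}=\int_{t_n}^{t_{n+1}}\Big(\big[b(\Y^h(t))-b(Y_n)-Db(Y_n)I_t\big]+Db(Y_n)(R_t+M_t)-\frac h2\big[g(\Y^h(t))-g(Y_n)\big]\Big)dt .
\]
The first bracket is at most $C|I_t|^2$, and the second at most $C\wt{Y_n}|I_t|$. The term with $M_t$ has zero conditional mean. Therefore
\begin{equation}\label{mean}
\|\E[R_{t_{n+1}}|\F_{t_n}]\|_2\le CK^2\vartheta h^3 .
\end{equation}

Now $Y_{n+1}=\Phi(Y_n)+R_{t_{n+1}}+M_{t_{n+1}}$. By \eqref{inc} and \eqref{mean}, Lemma~\ref{l:stab} applies to $(Y_n,X_n)$ with $c_n=CK^2h^{3/2}$, and to $(Y_n,y_n)$ with $c_n=CK\vartheta h^{1/2}$. It applies to $(X_n,y_n)$ with the latter $c_n$, because $|\sigma(t_n,X_n)|\le L_\sigma|X_n-y_n|+K\varsigma(t_n)$. By \eqref{theta},
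\begin{equation}\label{geo}
h\sum_{k<n}(1-\mu h)^{n-1-k}\theta(t_{k+1})^j\le C\theta(t_n)^j,\qquad j=0,1,2 .
\end{equation}
Iterating the conclusion of Lemma~\ref{l:stab} ends the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

\begin{proof}
The estimate \eqref{t2s} is part of Proposition~\ref{pr:strong}. Let $m_n=\E[Y_n-X_n]$. If $Df$ is $L$-Lipschitz for the operator norm, then
\[
|f(Y_n)-f(X_n)-Df(y_n)(Y_n-X_n)|\le\frac L2\big(|X_n-y_n|+|Y_n-y_n|\big)|Y_n-X_n|.
\]
Since $y_n$ is deterministic, Proposition~\ref{pr:strong} yields
\begin{equation}\label{lin}
\big|\E[f(Y_n)-f(X_n)]-Df(y_n)m_n\big|\le CLK^3\theta(t_n)h^2 .
\end{equation}
We have $m_{n+1}=m_n+h\E[b(Y_n)-b(X_n)]+\E[R_{t_{n+1}}]$, and $I+hDb(y_n)$ has operator norm at most $1-\mu h$. By \eqref{mean} and \eqref{lin} with $f=b$,
\[
|m_{n+1}|\le(1-\mu h)|m_n|+CK^3\theta(t_{n+1})h^3 .
\]
So $|m_N|\le CK^3\theta(t_N)h^2$ by \eqref{geo}. As $|\nabla\varphi(y_N)|\le c_\varphi K$, the bound \eqref{lin} with $f=\varphi$ proves \eqref{t2w}.

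For \eqref{t2m}, we use $F$ as a Lyapunov function. Since $\nabla^2F\ge0$,
\[
\nabla F\cdot\nabla F^h\ge|\nabla F|^2\ge2\mu\big(F-F(x^\star)\big).
\]
By It\^o's formula and Lemma~\ref{l:mom}, the function $e(t)=\E[F(\Y^h(t))]-F(x^\star)$ satisfies $e'\le-2\mu e+CK^2h\varsigma^2$. Hence
\[
\frac\mu2\|Y_N\|_2^2\le e(t_N)\le CK^2\mathcal E_N^2,\qquad|\E[\varphi(Y_N)]-\varphi(x^\star)|\le c_\varphi\big(\|Y_N\|_2+\|Y_N\|_2^2\big)\le Cc_\varphi K^2\mathcal E_N .
\]
Combining these bounds with \eqref{t2w}, for $\varphi$ and for $F$, gives \eqref{t2m}.
\end{proof}

\appendix

\section{Proof of Lemmas~\ref{l:u} and~\ref{l:p}}\label{a:reg}

Both proofs compare the Gaussian approximations obtained by freezing the coefficients during $m$ and $2m$ steps. We begin with three elementary facts.

First, let $g$ be the density of $\mathcal N(c,r^2S)$, with $0<r\le1$ and $S\ge\nu I$. Then
\begin{equation}\label{gauss}
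|D^ig(x)|\le C_ir^{-i}\big\langle r^{-1}S^{-1/2}(x-c)\big\rangle^ig(x),\qquad\partial_cg=-\nabla g,\qquad\partial_Sg=\frac{r^2}2\nabla^2g .
\end{equation}
In particular, $|D^{i+1}(f*g)|\le C_i\Lip(f)r^{-i}$ for Lipschitz $f$ and $i\ge0$.

Second, for deterministic $y$, the vector $G_{k,m}(y)$ has law $\mathcal N(0,r^2S_{k,m}(y))$. Here $r=h\sqrt m$ and $S_{k,m}(y)=\frac1m\sum_{i<m}a(t_{k+i},\Phi^i(y))$. This matrix satisfies
\[
S_{k,m}(y)\ge\nu I,\qquad|S_{k,m}(y)|\le C\wt y^2,\qquad|S_{k,m}(y)-S_{k,m}(y')|\le C(\wt y+\wt{y'})|y-y'| .
\]
Moreover $G_{k,2m}(y)=G_{k,m}(y)+G_{k+m,m}(\Phi^m(y))$.

Third, for $j\ge1$ let $\bar m=\bar m(j)$ be the largest power of two not exceeding $\min(j,\tau/h)$. Set
\[
\Sigma_i(j)=\bar m^{-i/2}+h\sum_{m<\bar m}m^{1-i/2},
\]
where, here and below, $m$ ranges over the powers of two $1,2,4,\dots$. The sums are geometric, and $h/\tau\le1/\bar m\le2(1/j+h/\tau)$. Hence
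\begin{equation}\label{dyad}
\Sigma_0(j)\le C,\qquad\Sigma_2(j)\le\Sigma_1(j)\le C\alpha_j,\qquad\Sigma_3(j)\le C\kappa_j .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:u}]
Fix $n<N$ and $y\in\R^d$, and let $\bar m=\bar m(N-n)$. Note that $\ell_{n+m}\le C\ell_n$ for $m\le\bar m$.

\emph{Step 1: frozen approximations.}
For $m\le\bar m$, set
\[
U_m(z)=\E\big[u_{n+m}(\Phi^m(y)+z+G_{n,m}(y))\big].
\]
By \eqref{gauss}, $h^i|D^{i+1}U_{\bar m}|\le C\ell_n\bar m^{-i/2}$. For $m<\bar m$, put $y'=\Phi^m(y)$ and $r=h\sqrt m$. Then $U_m(z)-U_{2m}(z)=\E[f(z+G_{n,m}(y))]$, where
\[
f(z)=u_{n+m}(y'+z)-\E\big[u_{n+2m}(\Phi^m(y')+z+G_{n+m,m}(y'))\big].
\]
The first term equals $\E[u_{n+2m}(V_{n+2m})]$, where $V$ is the scheme started from $y'+z$ at step $n+m$. So Lemma~\ref{l:freeze} gives $|f(z)|\le C\ell_nmh(|z|+r\wt y)$. Differentiating the Gaussian density $i+1$ times, we get for $|z|\le h$
\[
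h^i|D^{i+1}(U_m-U_{2m})(z)|\le C\ell_n\,mh\,(h/r)^i\wt y=C\ell_nh\,m^{1-i/2}\wt y .
\]
Summing over $m$ yields
\begin{equation}\label{U1}
h^i|D^{i+1}U_1(z)|\le C\ell_n\Sigma_i(N-n)\wt y,\qquad|z|\le h,\quad0\le i\le3 .
\end{equation}

\emph{Step 2: comparison of $\nabla u_n$ with $\nabla U_1$.}
Let $\Psi(c,S)=\E[u_{n+1}(c+hS^{1/2}\gamma_{n+1})]$. This function is smooth for $S>0$, and
\[
u_n(x)=\Psi(\Phi(x),a(t_n,x)),\qquad U_1(z)=\Psi(\Phi(y)+z,a(t_n,y)).
\]
On the convex set $\{S\ge\nu I\}$, \eqref{gauss} gives
\[
|\nabla_c\Psi|+h|\nabla_c^2\Psi|+h^{-1}|\partial_S\Psi|+|\partial_S\nabla_c\Psi|\le C\ell_n .
\]
Let $x=y+hz$, with $|z|\le1$, be a point where $b$ is differentiable. By the chain rule, $\nabla u_n(x)$ differs from $\nabla_c\Psi(\Phi(x),a(t_n,x))$ by at most $C\ell_nh\wt y$. Also $|\Phi(x)-\Phi(y)-hz|\le Ch^2$ and $|a(t_n,x)-a(t_n,y)|\le Ch\wt y$. Therefore $|\nabla u_n(x)-\nabla U_1(hz)|\le C\ell_nh\wt y$.

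Let $T_y$ be the Taylor polynomial of degree two at $0$ of $z\mapsto\nabla U_1(hz)$. By \eqref{U1} and \eqref{dyad}, at the points just considered,
\begin{equation}\label{jet}
|\nabla u_n(y+hz)-T_y(z)|\le C\ell_n\kappa_{N-n}\wt y,\qquad|DT_y(0)|+|D^2T_y(0)|\le C\ell_n\alpha_{N-n}\wt y .
\end{equation}

\emph{Step 3: mollification.}
Fix a smooth function $\chi$ supported in the unit ball, with integral one and vanishing moments of orders one and two. Let $\bar u(y)=\int u_n(y+hz)\chi(z)\,dz$ and $w_n=\nabla\bar u$. Then
\[
h^iD^iw_n(y)=(-1)^i\int\nabla u_n(y+hz)\otimes D^i\chi(z)\,dz ,
\]
which gives \eqref{w0}. If $\nabla u_n(y+hz)$ is replaced by $T_y(z)$, the right-hand side becomes $D^iT_y(0)$. So \eqref{jet} gives
\[
|h^iD^iw_n(y)-D^iT_y(0)|\le C\ell_n\kappa_{N-n}\wt y,\qquad0\le i\le3 .
\]
Since $D^3T_y=0$, this proves \eqref{w1}. The case $i=0$, together with \eqref{jet} at $z=0$, shows that $|\nabla(u_n-\bar u)(y)|\le C\ell_n\kappa_{N-n}\wt y$ almost everywhere. This bounds the increments of the Lipschitz function $u_n-\bar u$. Taylor's formula for $\bar u$, with $|\nabla^2\bar u|\le C\ell_n/h$, then gives \eqref{w2}.
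\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:p}]
Let $\bar m=\bar m(n)$. For $m\le\bar m$, let $p^{(m)}$ be the density of
\[
Z^{(m)}=\Phi^m(Z_{n-m})+G_{n-m,m}(Z_{n-m}).
\]
Thus $Z^{(1)}=\hat Z_n$. Given $\F_{t_{n-m}}$, the vector $Z^{(m)}$ has law $\mathcal N(c,r^2S)$, with
\[
r=h\sqrt m,\qquad c=\Phi^m(Z_{n-m}),\qquad S=S_{n-m,m}(Z_{n-m}).
\]
So $p^{(m)}$ is smooth. By \eqref{gauss} and Lemma~\ref{l:mom}, $h^i\int\wt x^6|D^ip^{(\bar m)}|\le CK^6\bar m^{-i/2}$.

Let $m<\bar m$, $y'=\Phi^m(Z_{n-2m})$ and $G=G_{n-2m,m}(Z_{n-2m})$. Given the same $\sigma$-field, $Z^{(2m)}$ has law $\mathcal N(c',r^2S')$, with
\[
c'=\Phi^m(y')+G,\qquad S'=S_{n-m,m}(y').
\]
Lemma~\ref{l:freeze} and \eqref{defect} give $\|Z_{n-m}-y'\|_4\le CKr$ and $\|Z_{n-m}-y'-G\|_4\le CKmh\,r$. The map $\Theta=\Phi^m-{\rm Id}=h\sum_{i<m}b\circ\Phi^i$ is $L_Fmh$-Lipschitz, and
\[
c-c'=\Theta(Z_{n-m})-\Theta(y')+(Z_{n-m}-y'-G).
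\]
Since $r\le mh$, we conclude that
\[
r^{-1}\|c-c'\|_2+\|S-S'\|_2\le CK^2mh .
\]
Let $g,g'$ be the two conditional densities. Integrating \eqref{gauss} along the segment from $(c,S)$ to $(c',S')$ gives
\[
\int\wt x^6|D^i(g-g')|\le Cr^{-i}\Xi^6\big(r^{-1}|c-c'|+|S-S'|\big),\qquad\Xi=1+|c|+|c'|+|S|^{1/2}+|S'|^{1/2}.
\]
By Lemma~\ref{l:mom}, $\|\Xi\|_{12}\le CK$. Taking expectations and using the Cauchy--Schwarz inequality, we get
\[
h^i\int\wt x^6|D^i(p^{(m)}-p^{(2m)})|\le CK^8h\,m^{1-i/2}.
\]
Summing over $m$ gives $h^i\int\wt x^6|D^ip_n|\le CK^8\Sigma_i(n)$, and \eqref{dyad} concludes.
\end{proof}

\section{Proof of Proposition~\ref{pr:opt}}\label{a:opt}

For $F=F_0$ one has $b(x)=-x-|x|/2$.

\begin{proof}[Proof of (a)]
Let $G_t=\int_0^t\bar b^h(s,0)\,ds+\sqrt h\int_0^t\bar\sigma^h(s,0)\,dB(s)$. This variable is Gaussian, with variance at least $ht/\Lambda^2$. For $|x_0|\le h$ and $t\le h$, we have $\|\bar\Z^h(t)\|_2={\rm O}(h)$, and hence $\|\bar\Z^h(t)-x_0-G_t\|_2={\rm O}(h^2)$. Thus
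\[
\E[\bar\Z^h(h)]=x_0+\int_0^hg_t(x_0)\,dt+{\rm O}(h^3),\qquad g_t(x)=\E[\bar b^h(t,x+G_t)],\qquad|g_t''|\le\frac{\Lambda^2}{\sqrt{ht}} .
\]
Take second differences over $x_0\in\{-\epsilon h,0,\epsilon h\}$, with $\epsilon=1/(4\Lambda^2)$. For $\E[\bar\Z^h(h)]$, the result is at most $2\Lambda^2\epsilon^2h^2+{\rm O}(h^3)=\epsilon h^2/2+{\rm O}(h^3)$ in absolute value. For $\E[X_1]=\Phi(x_0)$, it equals $-\epsilon h^2$. So at one of the three points the error is at least $\epsilon h^2/8-{\rm O}(h^3)$.
\end{proof}

\begin{proof}[Proof of (b)]
The drift of \eqref{eqY} is piecewise linear, Lipschitz, and equal to $b(x)+{\rm O}(h|x|)$. Fix $N$ and let $\beta_s=h^{-1/2}B(sh)$. For $n,s\le N$, one has $X_n=h\beta_n+{\rm O}(h^2)$ and $\Y^h(sh)=h\beta_s+{\rm O}(h^2)$ in $L^2$, with constants depending on $N$. Also $\E[b(h\beta_s)]=-h\sqrt{s/(2\pi)}$. Taking expectations in \eqref{scheme} and \eqref{eqY} gives
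\[
\lim_{h\to0}\frac{\E[X_N]-\E[\Y^h(t_N)]}{h^2}=\frac1{\sqrt{2\pi}}\Big(\int_0^N\sqrt s\,ds-\sum_{n<N}\sqrt n\Big)\ge\frac{\sqrt N}{2\sqrt{2\pi}},
\]
by concavity of the square root. Since $N$ is arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of (c)]
Both laws are centered Gaussian. As $N\to\infty$, their variances tend to $h/(2-h)$ and $h/(2+h)$. Test with $\varphi(x)=|x|$.
\end{proof}

\begin{proof}[Proof of (d)]
Let $g(x)$ be half the distance from $x$ to $\{(1-h)^n:n\ge0\}\cup(\R\setminus(\frac12,\frac34))$. Then $\Lip(g)\le\frac12$, $0\le g\le h$ and $\int g\ge ch$. The choices $b(x)=-x$ and $b(x)=-x+g(x)$ both satisfy Assumption~\ref{A1} with the stated constants. Both give $X_n=(1-h)^n$.

Their corrected drifts are $-(1+\frac h2)x$ and $-(1+\frac h2)x+\tilde g(x)$. Here $\tilde g=0$ on $(0,\frac14]$, and on $[\frac14,1]$
\[
\tilde g(x)=\tfrac43g\big((1+\tfrac h2)x\big)-\tfrac16g(x)-\tfrac16g\big((1+h)x\big)+{\rm O}(h^2).
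\]
The times that the two solutions of \eqref{eqZ} need to go from $1$ to $\frac14$ are less than $2$. They differ by
\[
\int_{1/4}^1\frac{\tilde g(x)}{x^2}\,dx+{\rm O}(h^2)=\int_{1/2}^{3/4}\frac{g(x)}{x^2}\,dx+{\rm O}(h^2)\ge ch .
\]
After that, both solutions follow the same linear equation. At a grid time in $[2,3]$ they are therefore at distance at least $ch$ from each other. One of them is at distance at least $ch/2$ from $X_N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} V. Bally and L. Caramellino, Convergence and regularity of probability laws by using an interpolation method, \emph{Ann. Probab.} 45 (2017).

\bibitem{BDE} C.-E. Br\'ehier, M. Dambrine and N. En-Nebbazi, Error analysis for stochastic gradient optimization schemes using modified equations, arXiv:2411.05538.

\bibitem{CLNY} S. Cerrai, Q. Li, A. Nair and J. Yoon, Stochastic modified equations for stochastic gradient descent in infinite-dimensional Hilbert spaces, arXiv:2604.10860.

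\bibitem{DDPR} M. Dambrine, C. Dossal, B. Puig and A. Rondepierre, Stochastic differential equations for modeling first order optimization methods, \emph{SIAM J. Optim.} 34 (2024).

\bibitem{DGL} K. Dareiotis, M. Gerencs\'er and K. L\^e, Quantifying a convergence theorem of Gy\"ongy and Krylov, \emph{Ann. Appl. Probab.} 33 (2023).

\bibitem{DF} A. Debussche and E. Faou, Weak backward error analysis for SDEs, \emph{SIAM J. Numer. Anal.} 50 (2012).

\bibitem{DR} A. Debussche and M. Romito, Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise, \emph{Probab. Theory Related Fields} 158 (2014).

\bibitem{FGLLL} Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu, Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation, \emph{Commun. Math. Sci.} 18 (2020).

\bibitem{FP} N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010).

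\bibitem{KP} P. E. Kloeden and E. Platen, \emph{Numerical Solution of Stochastic Differential Equations}, Springer, 1992.

\bibitem{LW} L. Li and Y. Wang, On uniform-in-time diffusion approximation for stochastic gradient descent, arXiv:2207.04922.

\bibitem{LTE} Q. Li, C. Tai and W. E, Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations, \emph{J. Mach. Learn. Res.} 20 (2019).

\bibitem{MT} G. N. Milstein and M. V. Tretyakov, Mean-square numerical methods for stochastic differential equations with small noises, \emph{SIAM J. Sci. Comput.} 18 (1997).

\bibitem{PW} D. Paulin and P. A. Whalley, Theoretical guarantees for stochastic gradient Langevin dynamics, arXiv:2610.01651.

\bibitem{Ro} M. Romito, A simple method for the existence of a density for stochastic evolutions with rough coefficients, arXiv:1707.05042.

\bibitem{Sh} T. Shardlow, Modified equations for stochastic differential equations, \emph{BIT} 46 (2006).

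\bibitem{Zy} K. C. Zygalakis, On the existence and the applications of modified equations for stochastic differential equations, \emph{SIAM J. Sci. Comput.} 33 (2011).

\end{thebibliography}

\end{document}
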